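# SLACK: Optimal Expected Angular Error for High-Dimensional Normal Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed stochastic gradient descent (SGD), a server combines $n$ gradient estimates in $\mathbb R^d$ with a *gradient aggregation rule* (GAR). An unknown number $s$ of these estimates come from Byzantine workers. The *expected angular error* of a GAR is the distance between its mean output and the true gradient. It is the part of the error that a small learning rate cannot remove.

We determine its optimal value when the correct gradients are independent and normal with covariance $\sigma^2I$, and $d\gg n^2\log n$. For every $s<n/2$, this value is $(1+o(1))\,\sigma\sqrt{d\,\beta(n,s)}$, where

$$\beta(n,s)=\max_{b\in\{0,\dots,s\}}\frac{b\,(n-s+b)}{(n-s)(n-2s+2b)^2}.$$

For $s\le n/3$, we have $\beta=\frac{s}{n(n-s)}$. Beyond one third, a different attack takes over and $\beta$ is close to $\frac{n-s}{4n(n-2s)}$. The lower bound holds in every dimension, for every memoryless GAR with bounded mean squared error, even one that knows $s$. The upper bound is attained for all $s$ at once by SLACK, a GAR that weights whole gradients by their slack in a balanced fractional matching. SLACK is not told $s$, and it needs $\sigma$ only to cover the extreme case $n=2s+1$.

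**Keywords and phrases** Stochastic gradient descent, Byzantine failures, minimax bias, fractional matching

## 1 Introduction

SGD tolerates noisy gradients because noise cancels over many steps. A systematic error does not cancel. For this reason, the first condition in the definition of Byzantine resilience [5] concerns the *expectation* of the aggregate $\mathbf A$, which must point roughly along the true gradient $\nabla F$.

Boussetta et al. [7] compare GARs by this quantity. They distinguish the *expected angular error* $\|\mathbb E\mathbf A-\nabla F\|$ from the *real angular error* $\|\mathbf A-\nabla F\|$, and they study the latter for normal gradients. They also argue that a GAR should combine whole gradients, need no bound $f$ on the number of Byzantine workers, and do well when the actual number $s$ is small. Their rule AKSEL is designed along these lines and has expected angular error $\mathcal O(\sqrt d)$.

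Their bound on the expected error, however, is just their bound on the mean squared error, and it does not vanish with $s$. This raises a question. *What is the smallest expected angular error that a GAR can have against $s$ Byzantine workers, and can one GAR reach it without knowing $s$?*

We answer both parts, including the leading constant, for isotropic normal gradients in high dimension. In this regime, not knowing $s$ costs nothing. For $s\le 3n/7$, the optimal value is at most $\sigma\sqrt{d/n}$, the level of averaging that [7] proposes as a target.

**Related work.** The study of minimax bias goes back to Huber [17], in the opposite regime of fixed dimension and many samples.

In high dimension, the strongest GARs use the spectral methods of robust statistics [11]. The output of CAF [2] is within squared distance $\frac{6f}{n-f}(1+\frac f{n-2f})^2\lambda_{\max}$ of the mean of any $n-f$ inputs, where $\lambda_{\max}$ is the top eigenvalue of their covariance. For normal gradients, this gives the entry in Table 1. By our lower bound, that entry has the right order when $s=f$ and $f/n$ stays away from $1/2$. It has the wrong order when $s\ll f$, and near the breakdown point.

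Most other results concern the real error. Peng and Neykov [22] determine its minimax order for all $s<n/2$, against an adversary that chooses which samples to replace. The estimator of Dalalyan and Minasyan [10] has the optimal constant when the corrupted fraction vanishes fast enough. Gupta, Hopkins and Price [15] study sharp constants under a covariance bound.

The closest quantity to ours is the *empirical sensitivity* of Iverson et al. [18]. They prove that changing a fraction $\varepsilon$ of a normal sample can move any rate-optimal estimator by $\Omega(\varepsilon+\sqrt{\varepsilon d/n})$. The direction of that move may depend on the sample, so their theorem does not bound the bias from below. To our knowledge, the optimal bias in high dimension had not been determined.

Our tools have several sources. High-dimensional samples are known to form a nearly regular simplex [16]. Cancelling pairs that disagree is the idea of the Boyer–Moore vote [8], which Narayanan [21] applies to vectors. Balanced fractional matchings and their level structure are classical [6, 13, 14]. Our attack combines a small common shift, as in [3], with the reflection argument familiar from breakdown bounds. The main new ingredient is a sharp inequality for the slack of a balanced matching (Lemma 10).

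**Table 1** Bounds on the squared expected angular error, in units of $\sigma^2d$, with $s\le f<n/2$. The bound of AKSEL holds under a weaker assumption than the others.

| GAR | Time | Needs $f$ | Bound | Noise |
|---|---|---|---|---|
| AKSEL [7] | $\mathcal O(nd)$ | no | an upper bound larger than $4$ | bounded variance |
| CAF [2] | polynomial | yes | $\le(1+o(1))\frac{6f}{(n-2f)^2}$ | normal, $d\gg n$ |
| SLACK | $\mathcal O(n^2d)+\mathrm{poly}(n)$ | no | $\le(1+o(1))\,\beta(n,s)$ | normal, $d\gg n^2\log n$ |
| Any GAR with finite real error | any | allowed | $\ge\beta(n,s)$ | normal, any $d$ |

**Contributions.** For isotropic normal gradients, we prove the following.

- Every GAR with finite real error has expected angular error at least $\sigma\sqrt{d\beta(n,s)}$.
- For $d\gg n^2\log n$, SLACK matches this bound for all $s<n/2$ simultaneously. If $\sigma$ is unknown, the case $n=2s+1$ is excluded.
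- In the same regime, $\sigma^2d\beta(n,s)$ is the best error floor of SGD among translation-equivariant GARs.
- With known $\sigma$, private randomness and a larger dimension, the same constant is reached in time $\mathcal O(nd)+\mathrm{poly}(n)$.

**Outline.** Section 2 gives the model and Section 3 the preliminaries. Section 4 describes SLACK, Section 5 states the guarantees, and Section 6 concludes. All proofs are in the appendix.

## 2 Model

### 2.1 Distributed SGD

In round $t$, the server sends the parameter $\mathbf w_t\in\mathbb R^d$ to $n\ge2$ workers and receives vectors $V_1,\dots,V_n$. It then sets

$$\mathbf w_{t+1}=\mathbf w_t-\gamma\,\mathcal A(V_1,\dots,V_n).$$

The GAR $\mathcal A$ is a measurable, possibly randomized, function of the vectors of the current round. We write $\mathbf A$ for its output.

### 2.2 Adversary

A set $B$ of $s$ workers is Byzantine, and the set $H$ of the other workers is correct. The set $B$ is chosen before the gradients of the round are drawn. The Byzantine vectors may depend on the GAR, on $\nabla F$ and on all correct vectors, but not on the server's random coins. Throughout,

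$$h=n-s,\qquad k=n-2s.$$

### 2.3 Assumptions

Assumptions 1 and 2 always hold. The other two are used only where stated.

▶ **Assumption 1.** *(Correct majority)* $n>2s$.

▶ **Assumption 2.** *(Normal gradients, as in [7, Assumption 5]) The vectors $V_i$, $i\in H$, are independent with law $\mathcal N(\nabla F,\sigma^2I_d)$, where $\sigma>0$.*

▶ **Assumption 3.** *(High dimension and scale) With $\eta=8\sqrt{\ln(nd)/d}$ and $\delta=n\eta$, we have $\delta\le1/3$. Moreover, the server knows $\sigma$, or $n\ge2s+2$.*

▶ **Assumption 4.** *(Smoothness) $\nabla F$ is $L$-Lipschitz and $F\ge F_*$.*

## 3 Preliminaries

### 3.1 Geometry of normal gradients

Let $D_{ij}=\frac12\|V_i-V_j\|^2$. A *contrast on* $K\subseteq[n]$ is a vector $\tau\in\mathbb R^n$ that is supported on $K$ and sums to zero.

▶ **Lemma 5.** *(a) Under Assumption 3, with probability at least $1-(nd)^{-6}$, all distinct $i,j\in H$ satisfy $|D_{ij}-\sigma^2d|\le\eta\sigma^2d$.*

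*(b) If $|D_{ij}-v|\le\rho v$ for all distinct $i,j\in K$, then every contrast $\tau$ on $K$ satisfies $\|\sum_i\tau_iV_i\|^2\le v(1+n\rho)\|\tau\|^2$.*

### 3.2 Balanced fractional matchings

A *fractional matching* of a graph on $[n]$ gives each edge $e$ a value $y_e\ge0$ such that every vertex has nonnegative *slack*

$$a_i=1-\sum_{e\ni i}y_e .$$

The matching is *balanced* if it minimizes $\sum_ia_i^2$. By strict convexity, all balanced matchings have the same slack vector. For $\theta\in[0,1]$, let $U_\theta=\{i:a_i>\theta\}$, and let $T_\theta$ be the set of neighbors of $U_\theta$. The following facts are standard.

▶ **Lemma 6.** *In a balanced matching, $U_0$ is an independent set. Every edge with $y_e>0$ that meets $U_\theta\cup T_\theta$ joins $U_\theta$ to $T_\theta$. These edges have total value $|T_\theta|$.*

### 3.3 Measuring the angular error

▶ **Definition 7.** *An $s$-execution consists of a vector $\nabla F\in\mathbb R^d$, a set $H$ of size $n-s$, and a joint law of $(V_1,\dots,V_n)$ that satisfies Assumption 2. The expected and real angular errors of a GAR are*

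$$\mathcal E_s(\mathcal A)=\sup\|\mathbb E\mathbf A-\nabla F\|,\qquad \mathcal R_s(\mathcal A)=\sup\big(\mathbb E\|\mathbf A-\nabla F\|^2\big)^{1/2},$$

*where the suprema run over all $s$-executions.*

If $\mathcal E_s<\|\nabla F\|$, then $\langle\mathbb E\mathbf A,\nabla F\rangle\ge(1-\sin\alpha)\|\nabla F\|^2$ with $\sin\alpha=\mathcal E_s/\|\nabla F\|$. This is the angle condition of [5].

## 4 The SLACK Algorithm

### 4.1 Slack

**Algorithm 1** SLACK.

**Input:** $V_1,\dots,V_n\in\mathbb R^d$. **Output:** $\mathbf A\in\mathbb R^d$.

1. Compute all $D_{ij}$. Set $v=\sigma^2d$ if $\sigma$ is known, and $v=\operatorname{med}_i\operatorname{med}_{j\ne i}D_{ij}$ otherwise.
2. Build the *conflict graph*, which joins $i\neq j$ when $|D_{ij}-v|>3\eta v$.
3. Compute the slack vector $a$ of a balanced fractional matching of this graph.
4. If $a\ne0$, return $\mathbf A=\sum_ia_iV_i\big/\sum_ia_i$. Otherwise, return the coordinate-wise median.

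The median of an even number of values is the midpoint of the two middle ones.

### 4.2 Rationale

The noise of the correct workers spans a random subspace of dimension $h\ll d$. This subspace is almost orthogonal to any fixed direction, so an error inside it contributes very little to the expectation. What matters is the distance from $\mathbf A$ to the *affine hull* of the correct gradients.

With high probability, correct workers are not in conflict, so every edge has a Byzantine endpoint. Removing equal weight from both ends of an edge then removes at least as much Byzantine weight as correct weight. The workers that keep some weight form a nearly regular simplex, which limits how far the Byzantine ones can push in a common direction.

A correct worker of weight zero is still useful, because it constrains every Byzantine vector with which it has no conflict. Balancing the matching ensures that a Byzantine worker can escape such constraints only by giving up weight. Lemma 10 shows that this trade never pays.

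### 4.3 Complexity

Steps 1 and 2 take time $\mathcal O(n^2d)$, as in KRUM [5]. Step 3 is a convex quadratic program that depends only on the graph, and it can be solved exactly in time $\mathrm{poly}(n)$ [20]. Step 4 takes time $\mathcal O(nd)$.

## 5 Theoretical Guarantees of SLACK

### 5.1 The constant

In our notation, $\beta(n,s)=\max_b\frac{b(h+b)}{h(k+2b)^2}$, where $b$ ranges over $\{0,\dots,s\}$.

▶ **Lemma 8.** *If $s\le n/3$, then $\beta(n,s)=\frac s{nh}$. If $s>n/3$, then*

$$\Big(1-\frac1{(k+2)^2}\Big)\frac h{4nk}\le\beta(n,s)\le\frac h{4nk}.$$

*In both cases, $\beta(n,s)\ge\frac{2s}{9nk}$.*

For example, the experiments of [7] use $n=25$ with $s=5$ and $s=11$. There $\sqrt\beta$ is $0.1$ and about $0.216$. The bound for CAF, tuned with $f=s$, gives about $0.365$ and $2.71$.

### 5.2 Lower bound

▶ **Theorem 9.** *For every $d\ge1$ and $s<n/2$, every GAR with $\mathcal R_s(\mathcal A)<\infty$ satisfies*

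$$\mathcal E_s(\mathcal A)\ge\sigma\sqrt{d\,\beta(n,s)}.$$

*The GAR may depend on $s$ and $\sigma$.*

In the attack, $b$ Byzantine workers imitate correct ones while shifting their mean by a fixed vector. The other $s-b$ send mirror images of correct gradients. Up to $s=n/3$, it is best to use every Byzantine worker for the shift. Beyond that point, the best $b$ is about $kh/(2s)$.

### 5.3 Upper bound

The core of the analysis is a statement about graphs.

▶ **Lemma 10** (Slack inequality)**.** *Consider a graph on $[n]$ with an independent set $H$ of size $n-s>n/2$. Let $a$ be the slack vector of a balanced fractional matching. Let $t\in\mathbb R^n$ vanish on $H$ and satisfy $\langle\tau,t\rangle\le\|\tau\|$ for every contrast $\tau$ on every independent set. Then*

$$\sum_ia_i\ \ge\ k+2\sum_{j\notin H}a_j\qquad\text{and}\qquad\sum_ia_it_i\ \le\ \sqrt{\beta(n,s)}\,\sum_ia_i .$$

▶ **Theorem 11.** *There is an absolute constant $C$ such that, under Assumptions 1–3,*

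$$\mathcal E_s(\mathrm{SLACK})\le(1+C\delta)\,\sigma\sqrt{d\,\beta(n,s)},\qquad\mathcal R_s(\mathrm{SLACK})\le(1+C\delta)\,\sigma\sqrt{\frac{2d}{n-2s}}.$$

*If $s=0$, SLACK returns the plain average with probability at least $1-(nd)^{-6}$.*

Since $\delta\to0$ when $d/(n^2\log n)\to\infty$, Theorems 9 and 11 give our main result.

▶ **Corollary 12.** *Let $d/(n^2\log n)\to\infty$. Uniformly over $s<n/2$, the infimum of $\mathcal E_s$ over GARs with finite real error is $(1+o(1))\,\sigma\sqrt{d\beta(n,s)}$. SLACK attains this value for all $s<n/2$ when $\sigma$ is known, and for all $s\le n/2-1$ otherwise.*

### 5.4 Convergence for non convex losses

The expected error sets the error floor of SGD. The real error only enters a term that vanishes with the learning rate. Part (a) below is the standard analysis of biased SGD [1].

▶ **Theorem 13.** *(a) Suppose that Assumptions 1–4 hold in every round, conditionally on the past. The set $B$ may change between rounds. For $0<\gamma\le1/L$, SGD with SLACK satisfies*

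$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\mathbf w_t)\|^2\le(1+C\delta)^2\sigma^2d\Big(\beta(n,s)+\frac{2L\gamma}{n-2s}\Big)+\frac{2(F(\mathbf w_0)-F_*)}{\gamma T}.$$

*(b) Let $\mathcal A$ be a translation-equivariant GAR with $\mathcal R_s(\mathcal A)<\infty$. Let $F(\mathbf w)=\frac12\|\mathbf w\|^2$ and $0<\gamma\le1$. For every $\zeta<\sigma^2d\beta(n,s)$, some attack forces $\liminf_t\mathbb E\|\nabla F(\mathbf w_t)\|^2\ge\zeta$.*

### 5.5 Linear time

SLACK needs only approximate distances, which a random sketch provides.

▶ **Proposition 14.** *Suppose that $\sigma$ is known and $d\ge(3n)^4$. There is a randomized GAR that runs in time $\mathcal O(nd)+\mathrm{poly}(n)$ and, for all $s<n/2$, has finite real error and*

$$\mathcal E_s\le\sigma\sqrt d\,\Big(\sqrt{\beta(n,s)}+\mathcal O(n^2d^{-1/4})\Big).$$

## 6 Concluding Remarks

**Summary.** For isotropic normal gradients with $d\gg n^2\log n$, the optimal expected angular error is asymptotically $\sigma\sqrt{d\beta(n,s)}$, and the worst attack changes at $s=n/3$. One weighted average of whole gradients attains this value for every $s$. The graceful degradation sought in [7] therefore costs nothing in this measure.

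**Discussion.** The lower bound concerns memoryless GARs. Methods that use history can remove the floor when the Byzantine set stays fixed [12, 19]. The upper bound relies on all correct pairwise distances being nearly equal. Real gradients need not have this property, and we have run no experiments. We leave open the optimal constant for $d=\mathcal O(n^2\log n)$. We also do not know whether an unweighted average of selected gradients can be optimal for every $s$.

## A Proofs

### A.1 Proof of Lemma 5

(a) For distinct $i,j\in H$, the variable $D_{ij}/\sigma^2$ has law $\chi^2_d$. For $0<\eta<1$, we have $P(|\chi_d^2/d-1|\ge\eta)\le2e^{-d\eta^2/8}$ [4, Example 2.11]. Here this bound equals $2(nd)^{-8}$. A union bound over at most $n^2/2$ pairs gives the claim.

(b) Since $\sum_i\tau_i=0$, we have $\|\sum_i\tau_iV_i\|^2=-\sum_{i\ne j}\tau_i\tau_jD_{ij}$ and $-\sum_{i\ne j}\tau_i\tau_j=\|\tau\|^2$. Hence

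$$\Big\|\sum_i\tau_iV_i\Big\|^2\le v\|\tau\|^2+\rho v\Big(\sum_i|\tau_i|\Big)^2\le v(1+n\rho)\|\tau\|^2.\qquad◀$$

### A.2 Proof of Lemma 6

If both ends of an edge had positive slack, raising its value would lower $\sum a_i^2$. So $U_0$ is independent, and every vertex of $T_\theta$ has slack zero.

An edge that meets $U_\theta$ has its other end in $T_\theta$ by definition. Now let $i\in T_\theta$ have a neighbor $j'\in U_\theta$, and let $y_{ij}>0$. If $a_j<a_{j'}$, moving a little value from $ij$ to $ij'$ would lower $\sum a_i^2$. So $a_j\ge a_{j'}$ and $j\in U_\theta$.

Each of these edges has exactly one end in $T_\theta$, and each vertex of $T_\theta$ carries total value $1$. ◀

### A.3 Proof of Lemma 8

Let $\varphi(b)=\frac{b(h+b)}{h(k+2b)^2}$. We have $h(k+2b)=nb+k(h+b)$ and $nb-k(h+b)=2sb-kh$. Therefore

$$\varphi(b)=\frac h{4nk}\left(1-\Big(\frac{2sb-kh}{h(k+2b)}\Big)^2\right).$$

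The case $s=0$ is trivial. For $s\ge1$, the inner fraction increases with $b$ and vanishes at $b^*=kh/(2s)$. Also, $b^*\ge s$ exactly when $s\le n/3$. In that case the maximum is $\varphi(s)=s/(nh)$.

Otherwise $1/2<b^*<s$. An integer $b$ nearest to $b^*$ lies in $\{1,\dots,s\}$, and it makes the inner fraction at most $\frac{s}{h(k+2)}\le\frac1{k+2}$ in absolute value.

The last claim follows from $h\le2k$ in the first case, and from $h\ge s$ and $k\geq 1$ in the second. ◀

### A.4 Proof of Theorem 9

Averaging over the coins of $\mathcal A$ preserves $\mathcal E_s$ and does not increase $\mathcal R_s$, so we may assume that $\mathcal A$ is deterministic. The case $s=0$ is trivial. Fix $b\in\{1,\dots,s\}$. A bar denotes the mean over an index set.

**The configuration.** Split $[n]$ into $K$, $P^+$ and $P^-$, of sizes $k+2b$, $s-b$ and $s-b$. Pair each $i\in P^+$ with its own $i'\in P^-$. Draw $R_i\sim\mathcal N(0,\sigma^2I)$ independently for $i\in K\cup P^+$, and set

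$$R_{i'}=2\bar R_K-R_i .$$

The vectors $R_i-2\bar R_K$, for $i\in K\cup P^-$, are also independent $\mathcal N(0,\sigma^2I)$. Indeed, on $K$ they are an orthogonal transformation of $(R_i)_{i\in K}$, and on $P^-$ they are the vectors $-R_i$, $i\in P^+$. So each of $K\cup P^+$ and $K\cup P^-$ carries a normal sample, up to a common translation.

**The scenarios.** A scenario $\omega$ consists of a sign $\pm$ and a subset $J\subseteq K$ of size $b$. Its correct set is $H=(K\setminus J)\cup P^\pm$, which has size $h$. Draw $\xi\sim\mathcal N(0,\frac{\sigma^2}hI)$ independently of $R$, and put

$$u_\omega=\bar R_J-\bar R_H,\qquad\mu_\omega=\bar R_H-\xi .$$

We use three facts.

1. The residuals $(R_i-\bar R_H)_{i\in H}$ are those of a normal sample, and they are independent of $u_\omega$. Hence the vectors $R_i-\mu_\omega$, $i\in H$, are independent $\mathcal N(0,\sigma^2I)$ and independent of $u_\omega$. The vector $u_\omega$ is centered, with $\mathbb E\|u_\omega\|^2=Q:=\sigma^2d(\frac1b+\frac1h)$.

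2. Over all scenarios, both $\bar R_J$ and $\bar R_H$ average to $\bar R_K$. Hence $\sum_\omega u_\omega=0$.

3. We have
$$\bar R_K-\mu_\omega=\frac b{k+2b}u_\omega+\frac{k+b}{k+2b}(\bar R_{K\setminus J}-\bar R_H)+\xi .$$
The last two terms are independent of $u_\omega$. Hence $\mathbb E\langle u_\omega,\bar R_K-\mu_\omega\rangle=\frac{bQ}{k+2b}$.

For $g\in\mathbb R^d$, consider the inputs $V_i=g+R_i-\mu_\omega$. By fact 1, conditionally on $u_\omega$ they form an $s$-execution with true gradient $g$. So the error $\Delta_\omega=\mathcal A(g+R-\mu_\omega)-g$ satisfies

$$\mathbb E\langle u_\omega,\Delta_\omega\rangle\le\mathcal E_s\sqrt Q,\qquad\mathbb E\|\Delta_\omega\|^2\le\mathcal R_s^2.\tag{1}$$

**Hiding the scenario.** Let $g=rZ$, where $Z$ is an independent standard normal vector, and let $\phi$ be the density of $g$. The bounds (1) still hold. Define

$$\psi(x)=\min_{\omega'}\phi(x+\mu_{\omega'}),\qquad\pi_\omega=\frac{\psi(g-\mu_\omega)}{\phi(g)}\in(0,1].$$

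For fixed $z$, we have $\phi(g+z)/\phi(g)=\exp(-\langle Z,z\rangle/r-\|z\|^2/(2r^2))$. So $\pi_\omega\to1$ almost surely as $r\to\infty$. By Cauchy–Schwarz and dominated convergence,

$$\big|\mathbb E[(1-\pi_\omega)\langle u_\omega,\Delta_\omega\rangle]\big|\le\mathcal R_s\,\big(\mathbb E[(1-\pi_\omega)^2\|u_\omega\|^2]\big)^{1/2}\to0.\tag{2}$$

The substitution $x=g-\mu_\omega$ gives the absolutely convergent integral

$$\mathbb E[\pi_\omega\langle u_\omega,\Delta_\omega\rangle]=\mathbb E\int\psi(x)\,\big\langle u_\omega,\ \mathcal A(x+R)-x-\mu_\omega\big\rangle\,dx .$$

Average this identity over $\omega$. Neither $\psi$ nor $\mathcal A(x+R)-x$ depends on $\omega$. By fact 2, we may therefore replace $\mathcal A(x+R)-x$ by $\bar R_K$. Moreover, $\int\psi=\mathbb E[\pi_\omega\mid R,\xi]$ is at most $1$ and tends to $1$. By fact 3, the average tends to $\frac{bQ}{k+2b}$. With (1) and (2), we obtain

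$$\mathcal E_s\ge\frac{b\sqrt Q}{k+2b}=\sigma\sqrt{d\cdot\frac{b(h+b)}{h(k+2b)^2}} .$$

It remains to maximize over $b$. ◀

### A.5 Proof of Lemma 10

Let $B=[n]\setminus H$, and let $y$ be the balanced matching.

**Step 1: counting.** Call $Z\subseteq[n]$ *closed* if no edge with $y_e>0$ has exactly one end in $Z$. For closed $Z$, let $y(Z)$ be the total value of the edges inside $Z$, and put

$$b(Z)=|B\cap Z|-y(Z).$$

Differences of closed sets are closed, and $b$ is additive. Every edge has an end in $B$, so $y(Z)\le\sum_{j\in B\cap Z}(1-a_j)$. This means that

$$b(Z)\ge\sum_{j\in B\cap Z}a_j\ge0.\tag{3}$$

Also, $\sum_ia_i=n-2y([n])=k+2b([n])$. Together with (3), this proves the first claim.

The second claim is trivial for $s=0$. Let $s\ge1$ and $m=\sqrt{\beta(n,s)}>0$. Suppose for contradiction that $\sum_i a_it_i>m\sum_i a_i$.

**Step 2: choosing a level.** By Lemma 6, the set $Z_\theta=U_\theta\cup T_\theta$ is closed and $y(Z_\theta)=|T_\theta|$. Define

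$$G(\theta)=\sum_{j\in U_\theta}a_jt_j-m\big(k+2b(Z_\theta)\big).$$

Since $b(Z_0)\le b([n])$, we have $G(0)>0$. The function $G$ takes finitely many values, so we may fix $\theta\in[0,1]$ that maximizes it. Put

$$J=B\cap U_\theta,\qquad\ell=|H\cap T_\theta|,\qquad b=b(Z_\theta)=|J|-\ell,\qquad x_j=t_j-2m\quad(j\in J).$$

By (3), $\sum_Ja_j\le b$. Since $t$ vanishes on $H$, the inequality $G(\theta)>0$ gives

$$\sum_{j\in J}a_jx_j>mk.\tag{4}$$

In particular $J\neq\emptyset$, so $b>0$. Thus $b$ is an integer with $1\le b\le|J|\le s$.

For $\theta'\in(\theta,1]$, apply (3) to $Z_\theta\setminus Z_{\theta'}$, which contains $U_\theta\setminus U_{\theta'}$. This gives

$$0\le G(\theta)-G(\theta')\le\sum_{j\in J:\ a_j\le\theta'}a_jx_j .$$

Integrate against $d\theta'/\theta'^2$ over $(\theta,1]$. Since $\int_{a_j}^1d\theta'/\theta'^2=(1-a_j)/a_j$, we get

$$\sum_{j\in J}(1-a_j)x_j\ge0.\tag{5}$$

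Because $\sum_Ja_j\le b\le|J|$, there is $\lambda\in[0,1]$ such that the numbers $p_j=a_j+\lambda(1-a_j)\in[0,1]$ sum to $b$ over $J$. By (4) and (5),

$$\sum_{j\in J}p_jx_j>mk\qquad\text{and}\qquad\sum_{j\in J}x_j>mk.\tag{6}$$

**Step 3: a violated contrast.** Let $K=J\cup(H\setminus T_\theta)$. Both $J\subseteq U_0$ and $H$ are independent, and all neighbors of $J$ lie in $T_\theta$. So $K$ is independent. Its size is $|J|+h-\ell=h+b$. Put

$$c=\frac{m(k+2|J|)}{h+b}\le\frac{mn}h<2m,\qquad\tau_i=\begin{cases}2m-c+\frac{mk}b\,p_i&i\in J,\\-c&i\in H\setminus T_\theta,\\ 0& i\notin K.\end{cases}$$

The entries of $\tau$ sum to $2m|J|+mk-c(h+b)=0$, so $\tau$ is a contrast on $K$. Let

$$S=4m^2|J|+4m^2k+\frac{m^2k^2}b-(h+b)c^2 .$$

Since $\sum_Jp_j^2\le b$,

$$\|\tau\|^2=\sum_{j\in J}\Big(2m+\frac{mk}bp_j\Big)^2-(h+b)c^2\le S .$$

On the other hand, $t_j=2m+x_j$ on $J$, so (6) gives

$$\langle\tau,t\rangle>2m\big((2m-c)|J|+mk\big)+(2m-c)mk+\frac{m^2k^2}b=S .$$

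The hypothesis on $t$ now yields $S<\langle\tau,t\rangle\le\sqrt S$, and hence $S<1$. But substituting $|J|=b+\ell$ gives

$$\frac S{m^2}=\frac{(k+2b)^2}b+4\ell-\frac{(k+2b+2\ell)^2}{h+b}=\frac{h(k+2b)^2}{b(h+b)}+\frac{4\ell\,(s-|J|)}{h+b}\ \ge\ \frac1{\beta(n,s)} .$$

So $S\ge1$, a contradiction. ◀

### A.6 Proof of Theorem 11

Write $g=\nabla F$. Let $X$ be the $d\times h$ matrix with columns $V_i-g$, $i\in H$. Let $\mathcal G$ be the event of Lemma 5(a).

**The scale.** Suppose that $\sigma$ is unknown, so that $h-1>s$. For a correct worker $i$, a strict majority of the values $D_{ij}$, $j\ne i$, then come from correct pairs. Correct workers are also a strict majority in the outer median. So $v$ always lies between the smallest and the largest $D_{ij}$ over correct pairs.

Whether or not $\sigma$ is known, it follows that $\sqrt v\le\sigma\sqrt d+\|X\|_F$ always, and that $|v-\sigma^2d|\le\eta\sigma^2d$ on $\mathcal G$.

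**A bound that always holds.** If $a=0$, each coordinate of $\mathbf A$ lies between two correct values, so $\|\mathbf A-g\|\le\|X\|_F$.

If $a\ne0$, Lemma 6 gives $|U_0|-|T_0|=\sum_i a_i>0$. The two sets are disjoint, so $|T_0|<n/2$ and some correct worker $i$ lies outside $T_0$. This worker has no conflict with $U_0$, so $\|\mathbf A-V_i\|^2\le2(1+3\eta)v\le4v$.

In all cases,

$$\|\mathbf A-g\|\le3\|X\|_F+2\sigma\sqrt d .$$

The right side has fourth moment $\mathcal O(\sigma^4n^2d^2)$. By Cauchy–Schwarz and Lemma 5(a),

$$\big(\mathbb E[\|\mathbf A-g\|^2\,\mathbf 1_{\mathcal G^c}]\big)^{1/2}=\mathcal O\big(\sigma/(nd)\big).\tag{7}$$

**Distance to the affine hull.** Assume that $\mathcal G$ holds. Since $\eta\le1/3$, every correct pair has $D_{ij}/v\in[\frac{1-\eta}{1+\eta},\frac{1+\eta}{1-\eta}]\subseteq[1-3\eta,1+3\eta]$. So $H$ is independent in the conflict graph. By Lemma 5(b), every contrast $\tau$ on an independent set satisfies

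$$\Big\|\sum_i\tau_iV_i\Big\|\le\Lambda\|\tau\|,\qquad\Lambda=\sigma\sqrt{d(1+\eta)(1+3\delta)}.\tag{8}$$

Fix $i_0\in H$ and a unit vector $u$ orthogonal to all differences of correct vectors. Then $t_i=\langle u,V_i-V_{i_0}\rangle/\Lambda$ satisfies the hypotheses of Lemma 10. So $a\ne0$ and $\langle u,\mathbf A-V_{i_0}\rangle\le\Lambda\sqrt\beta$. Maximizing over $u$ gives

$$\operatorname{dist}\big(\mathbf A,\ \operatorname{aff}\{V_i:i\in H\}\big)\le\Lambda\sqrt{\beta(n,s)}.\tag{9}$$

**The real error.** Still on $\mathcal G$, put $N=\sum_i a_i$ and $W=\sum_{j\in B}a_j$. By Lemma 10, $N\ge k+2W$. Let $\mathbf A_H=\sum_{i\in H}a_iV_i/(N-W)$. Since $a_i^2\le a_i$,

$$\|\mathbf A_H-g\|\le\frac{\|X\|_{\rm op}}{\sqrt{N-W}}\le\frac{\|X\|_{\rm op}}{\sqrt k}.$$

Moreover, $\mathbf A-\mathbf A_H=\sum_i\tau_iV_i$ for a contrast $\tau$ on $U_0$ with

$$\|\tau\|^2\le\frac W{N^2}+\frac{W^2}{N^2(N-W)}=\frac W{N(N-W)}\le\frac W{(k+2W)(k+W)}\le\frac{(\sqrt2-1)^2}k .$$

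The last step uses $k^2+2W^2\ge2\sqrt2\,kW$. By (8),

$$\|\mathbf A-g\|\le\frac{\|X\|_{\rm op}+(\sqrt2-1)\Lambda}{\sqrt k}.$$

Finally,

$$\mathbb E\|X\|_{\rm op}^2\le\sigma^2d+\mathbb E\|X^{\top}X-\sigma^2dI\|_F\le\sigma^2d+\sigma^2\sqrt{h(h+1)d}.$$

Together with (7) and $n/\sqrt d\le\delta$, this proves the bound on $\mathcal R_s$.

**The expected error.** Let $\Pi$ be the orthogonal projection onto the column space of $X$, and fix a unit vector $e$. Then

$$\langle e,\mathbf A-g\rangle\le\|\Pi e\|\,\|\mathbf A-g\|+\|(I-\Pi)(\mathbf A-g)\|.\tag{10}$$

By rotation invariance, $\mathbb E\|\Pi e\|^2=h/d$. The affine hull of the correct vectors lies in $g+\operatorname{range}\Pi$. So the last term of (10) is bounded by (9) on $\mathcal G$, and by $\|\mathbf A-g\|$ elsewhere. Taking expectations and maximizing over $e$,

$$\|\mathbb E\mathbf A-g\|\le\sqrt{h/d}\ \mathcal R_s+\Lambda\sqrt\beta+\mathcal O\big(\sigma/(nd)\big).$$

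The first and third terms are $\mathcal O(\sigma\sqrt{n/k})$. For $s\ge1$, Lemma 8 gives $\beta\ge2/(9nk)$, so these terms are $\mathcal O(n/\sqrt d)\cdot\sigma\sqrt{d\beta}$. This proves the bound on $\mathcal E_s$.

For $s=0$, the reflection $V_i\mapsto2g-V_i$ preserves the law of the inputs and all distances. It maps $\mathbf A$ to $2g-\mathbf A$, so $\mathbb E\mathbf A=g$. On $\mathcal G$ there is no conflict, so all weights equal $1$. ◀

### A.7 Proof of Theorem 13

(a) Condition on the past. Let $g=\nabla F(\mathbf w_t)$, and let $z$ be the conditional mean of the aggregate. By smoothness and $L\gamma\le1$,

$$\mathbb EF(\mathbf w_{t+1})\le F(\mathbf w_t)-\gamma\langle g,z\rangle+\frac\gamma2\|z\|^2+\frac{L\gamma^2}2\mathcal R_s^2=F(\mathbf w_t)-\frac\gamma2\|g\|^2+\frac\gamma2\|z-g\|^2+\frac{L\gamma^2}2\mathcal R_s^2 .$$

Bound $\|z-g\|$ by $\mathcal E_s$, sum over $t$, and apply Theorem 11.

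(b) By Theorem 9, some $s$-execution has a bias $z=\mathbb E\mathbf A-\nabla F$ with $\|z\|^2\ge\zeta$. In each round, use an independent copy of this execution, translated to the current gradient $\mathbf w_t$. By equivariance, $\mathbb E\mathbf w_{t+1}=(1-\gamma)\mathbb E\mathbf w_t-\gamma z$. So $\mathbb E\mathbf w_t\to-z$, and Jensen's inequality concludes. ◀

### A.8 Proof of Proposition 14

We use CountSketch [9]. Each coordinate is sent, independently and with a random sign, to one of $q=\lceil d/n\rceil$ uniformly random buckets. For a fixed vector $x$, the resulting linear map $M$ satisfies

$$\mathbb E\|Mx\|^2=\|x\|^2,\qquad\operatorname{Var}\|Mx\|^2=\frac2q\sum_{i\ne j}x_i^2x_j^2\le\frac2q\|x\|^4 .$$

Run SLACK with $v=\sigma^2d$ and $\eta=d^{-1/4}$, using $\tilde D_{ij}=\frac12\|MV_i-MV_j\|^2$ in place of $D_{ij}$. Keep the output if it is within $3\sigma\sqrt d$ of more than half of the inputs. Otherwise, return the coordinate-wise median.

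The running time is $\mathcal O(nd+n^2q)+\mathrm{poly}(n)$. The final test ensures that $\|\mathbf A-g\|\le\|X\|_F+3\sigma\sqrt d$ always. Hence $\mathcal R_s=\mathcal O(\sigma\sqrt{nd})$.

By Chebyshev's inequality, two things hold outside an event of probability at most $2n^3/\sqrt d$:

- $|D_{ij}-v|\le\eta v$ for all correct pairs;
- $|\tilde D_{ij}-D_{ij}|\le\eta D_{ij}$ for all pairs.

In that case $H$ is independent, and every pair without conflict has $|D_{ij}-v|\le6\eta v$. The weighted average is then within $3\sigma\sqrt d$ of every input outside $T_0$, so it passes the test. Moreover, (9) holds with $\Lambda=\sigma\sqrt{d(1+6n\eta)}$. By (10) and Cauchy–Schwarz,

$$\|\mathbb E\mathbf A-g\|\le\Lambda\sqrt\beta+\mathcal R_s\Big(\sqrt{h/d}+\big(2n^3/\sqrt d\big)^{1/2}\Big)\le\sigma\sqrt d\,\big(\sqrt\beta+\mathcal O(n^2d^{-1/4})\big).\qquad◀$$
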